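\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\tO}{\tilde O}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\sn}[1]{\|#1\|_\star}
\DeclareMathOperator{\Dir}{Dir}
\DeclareMathOperator{\Corr}{Corr}

\title{The Computational Threshold for Learning\\ Mixed Membership Community Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the mixed membership Dirichlet model, each of $n$ nodes divides its membership among $k$ communities, and a parameter $\alpha_0$ governs the overlap. The tensor method of Anandkumar, Ge, Hsu and Kakade learns this model when $n=\tilde\Omega(k^2(\alpha_0+1)^2)$ and the signal is strong enough. Later methods reach the Kesten--Stigum bound. We locate the threshold for efficient learning of the homogeneous model for all $\alpha_0\le k\le n$, up to poly-log factors. Let $d$ be the average degree, $\theta$ the second eigenvalue of the model and $m=n(\alpha_0+1)/k$ the effective size of a community. The threshold is $\theta=d^{\min\{1/2,\,\log m/\log n\}}$. Above it, a polynomial time algorithm recovers every membership weight of every node; when $m<\sqrt n$ we also assume $d\le n^{1-\epsilon}$. Below it, we prove that low-degree polynomials cannot estimate the overlap of two nodes. Thus small overlapping communities can be learnt polynomially far below the Kesten--Stigum bound. Our error bounds also improve those of the tensor method by a factor of at least $\sqrt k$, up to poly-log factors.
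\end{abstract}

\section{Introduction}

A person in a social network usually belongs to several groups, and larger networks have more groups. The mixed membership stochastic block model (MMSB) of Airoldi et al.~\cite{ABFX} can express both features. Each node draws a membership vector from a Dirichlet distribution, and the probability of an edge is a bilinear function of the vectors at its ends.

Anandkumar, Ge, Hsu and Kakade~\cite{AGHK} gave the first polynomial time guarantee for this model. It allows at most about $\sqrt n$ communities, and fewer as the overlap grows. Hopkins and Steurer~\cite{HS} later reached the Kesten--Stigum (KS) bound and conjectured that it is the computational threshold in sparse graphs. For \emph{disjoint} communities, it is now known that the KS bound can be passed once there are more than $\sqrt n$ communities~\cite{CMSW,CGV1,CGV2}. To our knowledge, neither such an algorithm nor a matching lower bound was known for the MMSB. We give both, and we allow the number of communities and the overlap to grow polynomially with $n$.

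\subsection{Summary of Results}

We work in the homogeneous setting of the main theorem of~\cite{AGHK}. The Dirichlet parameters all equal $\alpha_0/k$. The connectivity matrix $P$ has $p$ on the diagonal and $q$ elsewhere. The membership vectors $\pi_u$ are the columns of a $k\times n$ matrix $\Pi$ with rows $\Pi^i$. Throughout, $2\le k\le n$, $0\le\alpha_0\le k$ and $0\le q<p\le 1$. Define
\[
s=\alpha_0+1,\quad m=\frac{ns}{k},\quad d=n\Big(q+\frac{p-q}{k}\Big),\quad \theta=\frac{n(p-q)}{ks},\quad \beta=\min\Big\{\frac12,\frac{\log m}{\log n}\Big\}.
\]
Roughly, a node has weight $1/s$ in each of $s$ communities, and a community has $m$ members. The expected degree is about $d$, and $\theta$ is the second eigenvalue of the model. The KS bound is $\theta=\sqrt d$. The symbols $\tO$ and $\tilde\Omega$ hide powers of $\log n$.

\paragraph{Learning above the threshold:}
\begin{theorem}[Main Result]\label{thm:main}
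For every $\epsilon\in(0,1)$ there are a constant $C_0$ and an algorithm, with input $(G,k,\alpha_0)$ and running time $n^{O(1/\epsilon)}$, such that the following holds. Suppose that
\begin{equation}\label{eq:cond}
\theta\ge \sqrt d\,\log^{C_0}n,\qquad\text{or that}\qquad \theta\ge d^{\beta}\log^{C_0}n\ \text{ and }\ d\le n^{1-\epsilon}.
\end{equation}
Put
\[
p_*=q+(p-q)\Big(\frac1k+\frac1{s^2}\Big)\le 2p,\qquad \delta=\frac{s^{3/2}\sqrt{k\,p_*}}{(p-q)\sqrt n}.
\]
Then with probability $1-O(1/n)$, after a relabeling of the communities, the output satisfies
\begin{gather*}
\max_{i,u}|\hat\Pi(i,u)-\Pi(i,u)|=\tO(\delta/s),\qquad
\frac1n\max_i\|\hat\Pi^i-\Pi^i\|_1=\tO(\delta/k),\\
\max_{i,j}|\hat P_{ij}-P_{ij}|=\tO\big((p-q)\delta\big).
\end{gather*}
In all three bounds the relative error $\tO(\delta)$ tends to zero.
\end{theorem}

Theorem~1.1 of~\cite{AGHK} assumes $n=\tilde\Omega(k^2s^2)$ and $\theta=\tilde\Omega(\sqrt{np})$. We drop the first assumption. We weaken the second, since $d\le np$ and $\beta\le 1/2$. Its row and connectivity errors are $\sqrt{kp/p_*}\ge\sqrt{k/2}$ times ours, up to poly-log factors. Our entrywise bound also gives support recovery: for every $\xi$ above $\tO(\delta/s)$, thresholding $\hat\Pi$ at $3\xi/4$ finds all weights that are at least $\xi$ and rejects all weights that are at most $\xi/2$.

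\paragraph{Hardness below the threshold:}
Let $X=\ip{\pi_1,\pi_2}-1/k$ be the centered overlap of two nodes. Let $\Corr_D$ be the supremum of $\E[f(G)X]/\sqrt{\E[f(G)^2]\,\E[X^2]}$ over polynomials $f$ of degree at most $D$ in the edge indicators.

\begin{theorem}[Low-degree lower bound]\label{thm:low}
If $p<1$, then for every $D\ge1$,
\[
\Corr_D^2\le \frac{4\cdot10^4\,D^{10}}{1-p}\cdot\frac{\theta}{d^{\beta}}.
\]
\end{theorem}

Suppose that $p$ is bounded away from one. Then polynomials of degree $\log^2n$ fail a poly-log factor below $\theta=d^\beta$, and polynomials of degree $n^{\Omega(1)}$ fail a polynomial factor below it. Such a bound is standard evidence of computational hardness. It is not a proof of hardness for all algorithms.

\paragraph{Implications:}
At the level of exponents the two theorems leave no gap. Indeed, $\theta\le m$ always holds, so if $\beta<1/2$ and $\theta\ge n^{\epsilon}d^\beta$, then $d\le n^{1-\epsilon}$ is automatic.

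For example, take $k=n^{0.7}$, $\alpha_0=n^{0.1}$ and $q=n^{-0.55}$. No $p\le1$ reaches the KS bound, while our threshold is $p=n^{-0.02}$. As a second example take $q=0$, so that overlap is the only source of confusion between communities. Then $d=s\theta$, and the threshold is $\theta=s^{\beta/(1-\beta)}$.

\subsection{Overview of Techniques}

\paragraph{Power iterations without whitening:}
We represent a direction in community space by a weight function on a set of nodes. Passing the weights across edges to unused nodes preserves the direction and, above the KS bound, reduces the noise. Multiplying two such weight functions squares the direction coordinatewise. This is a tensor power iteration whose error can be followed in a norm adapted to the Dirichlet distribution, at no cost polynomial in $\alpha_0$.

\paragraph{Growing a small community:}
Below the KS bound we guess a constant number of members of a community. We then take neighborhoods repeatedly and intersect them with the neighborhoods of the guessed nodes. The difficulty is that a guessed node belongs to about $s$ communities and amplifies all of them. We use the guessed nodes in rotation, and show that the effect of a node's other communities dies out before its next turn.

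\paragraph{A dual certificate from conditional expectations:}
The lower bound uses the M\"obius transform of $A\mapsto\E[X\mid A\subseteq G]$. We bound it through cumulants, and bound the cumulants by Dirichlet integration by parts. The argument needs no lower bound on $q$.

\subsection{Related Work}

\paragraph{Mixed membership models:}
Tensor power iterations started from neighborhood vectors, followed by thresholding, are due to~\cite{AGHK}. Hopkins and Steurer~\cite{HS} obtain partial recovery down to the exact KS constant, even at constant degree, which we do not. Our smoothing steps play the role of their long self-avoiding walks. Spectral methods based on the geometry of the simplex~\cite{MSC,JKL,NP} give node-wise or minimax error bounds. They work above the KS bound and rely on nodes that are nearly pure, which do not exist when $\alpha_0$ is large. Arora et al.~\cite{AGSS} find overlapping communities by local sampling, mainly when the communities are dense. G\"obel, Ruff and Schiller~\cite{GRS} recover overlapping cliques of size above $\sqrt{n\log n}$.

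\paragraph{Block models with many communities:}
For $\alpha_0=0$ the threshold is not ours. Chin, Mossel, Sohn and Wein~\cite{CMSW} discovered it and attained it in sparse graphs. Carpentier, Giraud and Verzelen~\cite{CGV1,CGV2} proved the low-degree lower bound at all densities. They attained the threshold by counting motifs when $q$ is a rational power of $n$, and came within a factor $n^\epsilon$ otherwise. Our contribution is the overlapping case. The alternation of neighborhoods and intersections, and the exponent $\log m/\log n$, go back to the caterpillar algorithm of Bhaskara et al.~\cite{BCCFV} for dense subgraphs. Attaching the same roots many times, at evenly spaced positions, resembles the ``fasteners'' of~\cite{CGV2}.

\paragraph{Lower bounds:}
Schramm and Wein~\cite{SW} introduced low-degree bounds for estimation and related them to cumulants; see also~\cite{EGV}. We use the dual certificate method of Sohn and Wein~\cite{SoW}. The observation that a subgraph should be normalized by its true second moment, rather than by a power of $q$, is from~\cite{CGV1}.

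\section{Community Model and Graph Moments}

\subsection{Model and Notation}

Let $a=\alpha_0/k\le1$. The vectors $\pi_u$ are i.i.d.\ $\Dir(a,\dots,a)$; if $\alpha_0=0$ they are uniform basis vectors. Given $\Pi$, the edges $G_{uv}$, $u\ne v$, are independent Bernoulli variables with means $Q_{uv}=\pi_u^\top P\pi_v$. Both theorems hold for directed and for undirected graphs. The algorithm makes a directed graph undirected by keeping $G_{uv}$ for $u<v$.

Write $\|\cdot\|$ for the Euclidean or operator norm and $\circ$ for the coordinatewise product. Let $\cC=I-\one\one^\top/k$, $\bar\pi=\cC\pi$ and $\bar e_i=\cC e_i$. Put
\[
\lambda=p-q,\qquad \bar q=q+\lambda/k,\qquad \rho=s/k,\qquad \gamma=\lambda/s^2.
\]
Then $Q_{uv}=\bar q+\lambda\ip{\bar\pi_u,\bar\pi_v}$, $d=n\bar q$, $m=n\rho$, $\theta=m\gamma$ and $p_*=\bar q+\gamma$. Moreover,
\begin{equation}\label{eq:basic}
\rho\le\tfrac32,\qquad d\ge s\theta,\qquad n\ge ks\theta,\qquad m\ge s^2\theta,\qquad \delta^2=\frac1\theta+\frac{d\rho}{\theta^2}.
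\end{equation}

Let $L=\lceil\log n\rceil$ and $\ell=\lceil\log^2n\rceil$. In the analysis of the algorithm, $n$ is large. We write $A\lesssim B$ or $A=\tO(B)$ if $A\le\ell^cB$, where $c$ denotes a constant that depends at most on $\epsilon$. Two large integers $C_1$ and $C$ are chosen later, and \emph{$c$ never depends on them}. An event holds with overwhelming probability (w.o.p.) if it fails with probability $n^{-\omega(1)}$. We take union bounds over polynomially many such events without comment.

\subsection{Moments of Weighted Edge Counts}

\begin{proposition}[Dirichlet moments]\label{prop:mom}
For $x_1,\dots,x_t\in\mathbb C^k$, with $\ip{\cdot,\cdot}$ bilinear,
\begin{equation}\label{eq:mom}
\E\prod_{l=1}^t\ip{x_l,\pi}=\sum_{\sigma\in S_t}\frac{\alpha_0^{|\sigma|-1}}{(\alpha_0+1)\cdots(\alpha_0+t-1)}\prod_{\text{cycles }O\text{ of }\sigma}\ \frac1k\sum_{j}\prod_{l\in O}x_l(j),
\end{equation}
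where $|\sigma|$ is the number of cycles. In particular, for $x,y\perp\one$,
\begin{equation}\label{eq:23}
\E[\bar\pi\bar\pi^\top]=\frac{\cC}{ks},\qquad \E\big[\bar\pi\ip{x,\pi}\ip{y,\pi}\big]=\frac{2\,\cC(x\circ y)}{ks(s+1)}.
\end{equation}
\end{proposition}

\begin{proof}
By linearity take basis vectors. Then \eqref{eq:mom} is the usual formula $\E\prod_j\pi(j)^{t_j}=\prod_j(a)_{t_j}/(\alpha_0)_t$, because the rising factorial satisfies $(a)_t=\sum_{\sigma\in S_t}a^{|\sigma|}$. The case $\alpha_0=0$ is its limit. For vectors orthogonal to $\one$, permutations with a fixed point contribute zero, which gives \eqref{eq:23}.
\end{proof}

A \emph{probe} is a real function $f$ on a set of nodes. Its \emph{profile}, and its \emph{reading} at a node $v$ outside that set, are
\[
x(f)=\sum_uf(u)\bar\pi_u,\qquad Y_v(f)=\frac1\lambda\sum_uf(u)(G_{uv}-\bar q).
\]
Fix probes $f,f'$ on disjoint sets, together with the memberships of their nodes. Given $\pi_v$, the two readings are independent, with means $\ip{x(f),\pi_v}$ and $\ip{x(f'),\pi_v}$. So \eqref{eq:23} and $\E[Q_{uv}\mid\pi_u]=\bar q$ give
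\begin{equation}\label{eq:read}
\begin{gathered}
\E[\bar\pi_vY_v(f)]=\frac{x(f)}{ks},\qquad
\E[\bar\pi_vY_v(f)Y_v(f')]=\frac{2\,\cC\big(x(f)\circ x(f')\big)}{ks(s+1)},\\
\E[Y_v(f)^2]\le\frac{\|x(f)\|^2}{ks}+\frac{\bar q\|f\|^2}{\lambda^2}.
\end{gathered}
\end{equation}
If $x(f)\approx\bar e_i$, then $1/k+Y_v(f)$ estimates $\pi_v(i)$. We call $f$ \emph{tame} if
\[
\|f\|_\infty\le\Lambda k/n\quad\text{and}\quad\|f\|\le\Lambda\sqrt{ks/n},
\]
where $\Lambda$ is a fixed power of $\ell$. It is \emph{good for $i$} if it is tame and $\|x(f)-\bar e_i\|\le0.01$.

\section{Algorithm for Learning Many Overlapping Communities}\label{sec:alg}

Two seeding procedures produce a polynomially long list of probes. A refinement procedure then extracts one accurate probe for each community.

\paragraph{Partitioning:}
Split the nodes into two halves. In each half form $\ell^2$ disjoint \emph{layers} of $N=\lfloor n/(2\ell^2)\rfloor$ nodes. The procedures run inside one half and use $O(\ell L)$ layers in total. Each step has its own \emph{fresh} layer, which is assigned in advance and shared by all branches of an enumeration. When analyzing a step we condition on the memberships of, and the edges among, the earlier layers. The nodes of the fresh layer are then i.i.d.

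\subsection{Seeding Above the Kesten--Stigum Bound}

\paragraph{Procedure 1 (power seeding):}
Let $\zeta=\ell^{-C_1}$ and $T=\lceil3\log_2\ell\rceil$.
\begin{enumerate}
\item To \emph{smooth} a probe $f$, replace it $L$ times in succession by the probe $v\mapsto\frac{ks}NY_v(f)$ on a fresh layer.
\item A \emph{round with shift $\mu$} smooths $f$ twice, on separate layers, to obtain $f_1$ and $f_2$. It returns the following probe on a fresh layer:
\[
g(v)=\frac{ks}N\,Y_v(f_1)\Big(\frac{s+1}2Y_v(f_2)+2\mu\Big).
\]
\item Enumerate all nodes $h$ of a seed layer and all $b,\mu_0,\dots,\mu_{T-1}\in\{0,\zeta,2\zeta,\dots,1\}$. Start from $2sb\,\one_{\{h\}}$. Perform rounds with shifts $\mu_0,\dots,\mu_{T-1}$, and then $T$ rounds with shift $1/k$. Smooth the result and add it to the list.
\end{enumerate}
The list has length $n^{1+o(1)}$.

\subsection{Seeding Below the Kesten--Stigum Bound}

Let $K=\ell^{C/4}$ and $R=\lceil25/\epsilon\rceil$. Let $L_*$ be the largest integer with $q_*:=n^{-L_*/L}\ge K^2\bar q$. The procedure is skipped unless $\epsilon L/2\le L_*<L$. Put $j_0=0$, and for $t\ge1$ let $j_t\in\{1,\dots,L_*\}$ be congruent to $tL$ modulo $L_*$. Define
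\[
n_t=n^{j_t/L},\qquad M_t=\lfloor Kn_t\rfloor,\qquad r_t=\frac{L+j_t-j_{t+1}}{L_*}-1.
\]
Each $r_t$ is an integer in $[0,2/\epsilon]$, and
\begin{equation}\label{eq:sched}
n_{t+1}=n\,n_t\,q_*^{1+r_t},\qquad 1=n_0\le n_t\le n_{L_*}=1/q_*.
\end{equation}

\paragraph{Procedure 2 (growth seeding):}
A \emph{team} is a tuple $(h_0,\dots,h_R)$ of distinct nodes of a seed layer. For $t=0,\dots,L_*-1$, let $H_t$ consist of the next $r_t$ nodes of the cyclic sequence $h_1,\dots,h_R,h_1,\dots$.
\begin{enumerate}
\item A \emph{run} starts from $S_0=\{h_0\}$. At step $t<L_*$, a node of a fresh layer is \emph{accepted} if it has a neighbor in $S_t$ and is adjacent to every node of $H_t$. The set $S_{t+1}$ consists of the first $M_{t+1}$ accepted nodes, or all of them if there are fewer.
\item The team makes $\ell$ runs on separate layers. It \emph{elects} each node of a common output layer that has a neighbor in $S_{L_*}$ in more than half of the runs.
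\item For every choice of $13$ teams, let $U$ be the set of nodes elected by all of them. Add $b\one_U$ to the list for every integer power $b$ of $1.001$ in $[1/(2n),1]$.
\end{enumerate}

\subsection{Refinement and Reconstruction}

Procedures 1 and 2 use $p$ and $q$. We run them for all $q<p$ in the grid $n^{-4}\mathbb Z\cap[0,1]$, merge the lists, and discard the probes that are not tame. Let $\tilde q$ be the median of the edge densities of $\ell$ further layers. For a trial value $\lambda'$ of $\lambda$, define
\begin{gather*}
Y'_v(f)=\frac1{\lambda'}\sum_uf(u)(G_{uv}-\tilde q),\qquad
I'(f,g)=\frac1{\lambda'}\sum_{u\ne v}f(u)g(v)(G_{uv}-\tilde q),\\
\delta'^2=\frac{ks^3\tilde q}{n\lambda'^2}+\frac{ks}{n\lambda'}.
\end{gather*}
The tolerances $\tau\le\tau_1\le\tau_2$ are $\delta'$ times fixed powers of $\ell$, chosen in this order in Appendix~\ref{app:main}. Let $r_\circ=\|\bar e_1\|=\sqrt{1-1/k}$.

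\paragraph{Procedure 3 (refinement):}
For $\lambda'=1,\,1-n^{-4},\,1-2n^{-4},\dots,n^{-4}$, do the following.
\begin{enumerate}
\item Update each probe $f$ of the list $L$ times. An update discards $f$ if $I'(f,f)<1/4$. Otherwise it replaces $f$ by the probe $g$ on a fresh layer given by
\[
\hat Y_v=\frac{r_\circ\,Y'_v(f)\,\one\{|Y'_v(f)|>2\tau/s\}}{\sqrt{I'(f,f)}},\qquad
g(v)=\frac{ks}N\Big(\frac{s+1}2\hat Y_v^2+\frac2k\hat Y_v\Big).
\]
\item Keep the final probes with $I'(g,g)\ge r_\circ^2-\tau_1$. Greedily choose a maximal subset of them with all pairwise values $I'(g,g')\le1/4$. If it has $k$ elements, return them together with $\hat\lambda=\lambda'$, and stop.
\end{enumerate}

\paragraph{Reconstruction:}
Run all of the above in each half. Match a probe $g$ of the first half with the probe $g'$ of the second half for which $I'(g,g')>1/4$, using the values $\hat\lambda,\tilde q$ of the first half. For a node $v$, take the probes $g_1,\dots,g_k$ and the parameters of the \emph{opposite} half. Set $\hat\Pi(i,v)=1/k+Y'_v(g_i)$ if this exceeds $2\tau_2/s$, and $\hat\Pi(i,v)=0$ otherwise. Finally, set $\hat P=(\tilde q-\hat\lambda/k)\one\one^\top+\hat\lambda I$ using the first half. The total number of arithmetic operations is $n^{O(1/\epsilon)}$.

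\section{Sample Analysis}

\subsection{Conditions and Guarantees}

Let $C\ge4C_1$ be sufficiently large in terms of $\epsilon$. With $C_0=2C+1$, condition \eqref{eq:cond} implies the following two conditions.

\paragraph{[A1] Signal strength:} $\theta\ge\ell^Cd^\beta$.

\paragraph{[A2] Density:} either $\theta\ge\ell^C\sqrt d$ or $d\le n^{1-\epsilon}$.

\medskip
Since $d\ge\theta$, A1 gives $d\ge1$ and hence $\theta\ge\ell^C$. Also $d^{1-2\beta}\rho\le3/2$. This is clear if $\beta=1/2$, and otherwise it follows from $\rho=n^{\beta-1}$ and $d\le n$. Therefore, by \eqref{eq:basic},
\begin{equation}\label{eq:small}
\theta\ge\ell^C,\qquad\delta\le2\ell^{-C/2},\qquad\lambda,\bar q\ge1/n.
\end{equation}
In the first two lemmas, the procedures are run with the true $p$ and $q$.

\begin{lemma}[Power seeding]\label{lem:power}
There is a constant $C_1$ such that, if A1 holds and $\theta\ge\ell^{C_1}\sqrt d$, then w.o.p.\ Procedure 1 lists a good probe for every community.
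\end{lemma}

\begin{lemma}[Growth seeding]\label{lem:growth}
If A1 and A2 hold and $\theta<\ell^{C_1}\sqrt d$, then with probability $1-O(1/n)$ Procedure 2 lists a good probe for every community.
\end{lemma}

\begin{lemma}[Refinement]\label{lem:refine}
Suppose that A1 holds, that $\lambda$ lies on the grid, and that the list has a good probe for every community. Then w.o.p.\ Procedure 3 stops at some $\hat\lambda\ge\lambda$. For the corresponding $\delta'\le2\delta$, and after relabeling,
\[
1-\lambda/\hat\lambda\lesssim\delta',\qquad\|x(g_i)-\bar e_i\|\lesssim\delta'\quad(i\in[k]).
\]
\end{lemma}

\subsection{Proof Outline}

\paragraph{Step 1: Seeding.}
Appendix~\ref{app:power} shows that Procedure 1 follows repeated squaring of the seed's membership vector. Appendix~\ref{app:growth} shows that $S_t$ retains roughly $n_t^\beta$ members of the target community, while the other communities stay evenly represented.

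\paragraph{Step 2: Refinement and reconstruction.}
Appendix~\ref{app:main} shows that good probes converge, and that the final test rejects inaccurate probes and inaccurate values of $\lambda'$. Theorem~\ref{thm:main} follows. The concentration bounds used in both steps are in Appendix~\ref{app:conc}.

\paragraph{Step 3: Lower bound.}
Appendix~\ref{app:low} proves Theorem~\ref{thm:low}. It does not depend on the other appendices.

\subsection{Comparison of the Upper and Lower Bounds}

The algorithm does estimate the overlaps that Theorem~\ref{thm:low} concerns. By \eqref{eq:entry} below, $\|\hat\Pi-\Pi\|_F^2\lesssim\delta n/s$. Project $\cC\hat\Pi$ onto the convex set of matrices with operator norm at most $\sqrt{2n/(ks)}$. This set contains $\cC\Pi$ w.o.p., by Lemma~\ref{lem:dir}(c). The Gram matrix of the projection is therefore within squared Frobenius distance $\tO(\delta)\,n^2/(ks^2)$ of the matrix $(\ip{\pi_u,\pi_v}-1/k)_{u,v}$. Since $\E X^2=(k-1)/(ks)^2$, the relative squared error tends to zero.

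\section{Conclusion}

For the homogeneous Dirichlet model, the KS bound is the low-degree threshold, up to poly-log factors, when a community has at least $\sqrt n$ effective members. For smaller communities the threshold is $\theta=d^{\log m/\log n}$, and overlap does not prevent an efficient algorithm from attaining it.

Several questions remain. We have not treated unequal community sizes or general connectivity matrices. The general theorem of~\cite{AGHK} does treat them; in the homogeneous case it has the KS separation condition, but it still needs $n=\tilde\Omega(k^2s^2)$. We do not reach the threshold when $m<\sqrt n$ and $d=n^{1-o(1)}$. We do not claim that the error bounds are optimal. Finally, the exponents in our running time and in our poly-log factors are large.

\appendix

\section{Power Seeding Analysis}\label{app:power}

We prove Lemma~\ref{lem:power}. Here $\sqrt d/\theta\le\zeta$, so \eqref{eq:basic} gives $\theta\ge s/\zeta^2$ and $n\ge ks^2/\zeta^2$. We take $C_1$ large enough that every quantity $\tO(\zeta)$ below is $o(1)$. Define
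\[
\sn x=\max\{\|x\|_\infty,\|x\|/\sqrt s\},\qquad\sigma=1/s+1/\sqrt k.
\]
Note that $\sn{x\circ y}\le\|x\|_\infty\sn y$ and $\sn{\cC x}\le2\sn x$. All estimates below hold w.o.p.

\subsection{Effect of One Round}

Let $f$ be a probe with $\|f\|\le2s$ and $\sn{x(f)}\lesssim1$. Since $1/\lambda=n/(ks\theta)$, Lemmas~\ref{lem:dir}(a) and~\ref{lem:read} and equation \eqref{eq:read} give
\begin{equation}\label{eq:Ybound}
|Y_v(f)|\lesssim\sigma+\frac{\zeta n}{ks}\|f\|_\infty,\qquad
\E Y_v(f)^2\lesssim\frac1k+\frac{\zeta^2n}{(ks)^2}\|f\|^2.
\end{equation}
Put $B_\infty=ks\sigma/n$ and $B_2=s\sqrt{k/n}$, so that $B_\infty\le2B_2\le2\zeta$. By Lemma~\ref{lem:avg} and \eqref{eq:read}, one smoothing step $f\mapsto g$ satisfies
\[
\|g\|_\infty\lesssim B_\infty+\zeta\|f\|_\infty,\qquad
\|g\|\lesssim B_2+\zeta\|f\|,\qquad
\sn{x(g)-x(f)}\lesssim\frac{B_2+\zeta\|f\|}s.
\]
For large $C_1$ the first two recursions contract by a factor of at most $e^{-3}$, so poly-log factors do not accumulate. The total change of the profile is $o(1)$, so the hypothesis on the profile persists. After $L$ steps the smoothed probe $f_1$ satisfies
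\begin{equation}\label{eq:smooth}
\|f_1\|_\infty\lesssim B_\infty,\qquad\|f_1\|\lesssim B_2,\qquad\sn{x(f_1)-x(f)}\lesssim\zeta(1+\|f\|)/s.
\end{equation}
The same holds for $f_2$. By \eqref{eq:Ybound}, both have $|Y_v|\lesssim\sigma$ and $\E Y_v^2\lesssim1/k$.

In the product step, the factor in parentheses is thus $\tO(s\sigma)$. So Lemma~\ref{lem:avg} applies with
\[
B\lesssim s\sigma B_2=B_2+s^2/\sqrt n\lesssim\zeta\sqrt s.
\]
In particular the output $g$ of the round has $\|g\|\le\sqrt s$. By \eqref{eq:read} and \eqref{eq:smooth}, writing $x=x(f)$,
\begin{equation}\label{eq:round}
x(g)=\cC(x\circ x)+2\mu x+\xi=\cC\big((x+\mu\one)^{\circ2}\big)+\xi.
\end{equation}
Here $\sn\xi\lesssim\zeta$ in the first round. In later rounds $\|f\|\le\sqrt s$, and so $\sn\xi\lesssim\zeta/\sqrt s$.

\subsection{Existence of Good Initializers}

Call $h$ a \emph{seed for $i$} if $\pi_h(i)\ge1/(2s)$ and $\pi_h(i)\ge(1+1/\ell)\pi_h(j)$ for all $j\ne i$. We claim that this has probability $\gtrsim1/k$. The claim is clear if $\alpha_0=0$.

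Otherwise write $\pi=\Gamma/\sum_j\Gamma_j$, with i.i.d.\ Gamma$(a)$ variables $\Gamma_j$. We have $\E\|\pi\|_\infty\ge\E\|\pi\|^2\ge1/s$, while $\|\pi\|_\infty\lesssim1/s$ w.o.p. Hence $\PP[\|\pi\|_\infty\ge1/(2s)]\gtrsim1$. By symmetry and $\PP[\Gamma_i>\ell]\le e^{-\ell}$, the event
\[
\{\pi(i)=\|\pi\|_\infty\ge1/(2s),\ \Gamma_i\le\ell\}
\]
has probability $\gtrsim1/k$. Multiplying $\Gamma_i$ by $1+1/\ell$ maps this event into the seed event. The change of variables multiplies the density by $(1+1/\ell)^ae^{-\Gamma_i/\ell}\ge1/e$, which proves the claim. Since $N/k\gtrsim\theta$, every community has a seed in the seed layer w.o.p.

\subsection{Convergence}

Fix a seed $h$ for $i$. Put $y_t=(\pi_h/\pi_h(i))^{\circ2^t}\in[0,1]^k$ and $z_t=\cC y_t$, and let $\bar y_t$ be the mean of the entries of $y_t$. Then
\[
\|z_t\|_\infty\le1,\qquad\sn{z_t}\lesssim1,\qquad z_{t+1}=\cC(z_t\circ z_t)+2\bar y_tz_t.
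\]
Since $2^T\ge\ell^3$, we have $\|y_t-e_i\|\le n^{-2}$ for $t\ge T$.

Consider the branch in which $2sb$ is within $2s\zeta$ of $1/\pi_h(i)$ and $|\mu_t-\bar y_t|\le\zeta$ for $t<T$. The last inequality also holds for $t\ge T$, where $\mu_t=1/k$. Let $x_t$ be the profile after $t$ rounds, and put $\Delta_t=x_t-z_t$. Then $\sn{\Delta_0}\lesssim\zeta$, and \eqref{eq:round} gives
\[
\Delta_{t+1}=\cC\big((2z_t+\Delta_t+2\mu_t\one)\circ\Delta_t\big)+2(\mu_t-\bar y_t)z_t+\xi.
\]
So $\sn{\Delta_{t+1}}\le10\sn{\Delta_t}+\tO(\zeta)$ as long as $\sn{\Delta_t}\le1$. Since $10^{2T}\lesssim1$, we get $\sn{\Delta_t}\lesssim\zeta$ for all $t\le2T$.

The last $T$ rounds turn this into a Euclidean bound. Let $\cC'$ set coordinate $i$ to zero and center the other coordinates. It at most doubles $\sn\cdot$, and $\cC'\cC=\cC'$. For $t\ge T$ write $x_t=(1+b_t)\bar e_i+w_t$ with $w_t=\cC'x_t$. Then $|b_t|,\sn{w_t}\lesssim\zeta$. Off coordinate $i$, the vector $x_t+\one/k$ equals $w_t-b_t\one/k$. Hence
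\[
w_{t+1}=\cC'(w_t\circ w_t)-\frac{2b_t}kw_t+\cC'\xi,\qquad
\sn{w_{t+1}}\le2\sn{w_t}^2+\eta,
\]
for some $\eta\lesssim\zeta/\sqrt s$. By induction, $\sn{w_{T+j}}\le\frac14\,2^{-2^j}+2\eta$. Thus $\|w_{2T}\|\le\sqrt s\,\sn{w_{2T}}\lesssim\zeta$, and so $\|x_{2T}-\bar e_i\|\lesssim\zeta$.

By \eqref{eq:smooth}, the final smoothing moves the profile by $\tO(\zeta)$ in Euclidean norm. During this smoothing the profile has norm at most $2$. So \eqref{eq:Ybound} holds with $1/s$ in place of $\sigma$ and $1/(ks)$ in place of $1/k$. Consequently \eqref{eq:smooth} holds with $B_\infty=k/n$ and $B_2=\sqrt{ks/n}$. The output is tame if $\Lambda$ is large enough, and it is then good for $i$. \qed

\section{Growth Seeding Analysis}\label{app:growth}

We prove Lemma~\ref{lem:growth}.

\subsection{Parameters and Teams}

The hypotheses give $d\le n^{1-\epsilon}$ and $d^{1/2-\beta}>\ell^{C-C_1}$. Hence $\beta<1/2$ and $m=n^\beta<\sqrt n$. Using $s\le\sqrt m$ and $C\ge4C_1$, we obtain
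\begin{equation}\label{eq:reg}
d\ge\ell^{3C/2},\qquad\theta/d\le d^{-1/3},\qquad s\rho\le n^{-1/4},\qquad k\ge\sqrt n.
\end{equation}
Also $K^2\bar q\le q_*\le eK^2\bar q$. So $\epsilon L/2\le L_*<L$, and the procedure is not skipped.

Define $\beta'$ by $m=K^2n^{\beta'}$. Since $m\ge\theta\ge K^4$, we have $0<\beta'<\beta$. Condition A1 reads $\gamma\ge K^4\bar q^{\beta}$. Together with $\bar q\ge1/n$, it gives
\begin{equation}\label{eq:gamma}
\gamma\ge K^2\bar q^{\beta'}\ge\tfrac12Kq_*^{\beta'}\ge\bar q.
\end{equation}

Let $W=\lceil4\log n/\log d\rceil$. Since $nq_*\le d^2$, we have $(L-L_*)/L\le2\log d/\log n$. The sum of $r_t$ over at most $W+1$ consecutive steps is therefore at most
\[
(W+1)\frac{L-L_*}{L_*}+1\le\frac{12L}{L_*}+1\le R.
\]
So \emph{a node of $H_t$ does not belong to any of $H_{t-W},\dots,H_{t-1}$}.

Fix a community $i$. Call a node \emph{core} if $\pi(i)\ge1/(2s)$. By the standard neutrality property of the Dirichlet distribution, $\pi(j)=(1-\pi(i))\pi'(j)$ for $j\ne i$. Here $\pi'$ is independent of $\pi(i)$ and is $\Dir(a,\dots,a)$ on $k-1$ coordinates. If $F$ is a polynomial in $\pi'$ with nonnegative coefficients that does not involve $\pi'(j)$, the moment formula gives
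\begin{equation}\label{eq:neg}
\E[\pi'(j)F]\le\frac2k\,\E F,\qquad\E[\pi'(j)^2F]\le\frac8{ks}\,\E F.
\end{equation}

Put $J_h=\{j\ne i:\pi_h(j)>1/k\}$. W.o.p.\ the seed layer contains $13(R+1)$ core nodes with $\|\pi_h\|_\infty\lesssim1/s$, with $|J_h|\lesssim s$, and with pairwise disjoint sets $J_h$. To see this, choose them one at a time from equal blocks of the layer. By Lemma~\ref{lem:dir}(b), Markov's inequality and $s\rho\le n^{-1/4}$, with probability at least $1/2$ the vector $\pi'$ has $\tO(s)$ entries above $1/k$ and none of them lies in an earlier set $J_h$. So each node is suitable with probability at least $\rho/200$, and $N\rho\gtrsim m\ge\ell^C$.

Form $13$ teams from these nodes and condition on their memberships. We first study one run of one team.

\subsection{One Step of a Run}

Let $w_t=\sum_{u\in S_t}\pi_u$, and set $H_{L_*}=\emptyset$. Consider two properties at time $t$:
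\begin{itemize}
\item[(I)] $S_t$ contains at least $n_t^{\beta'}$ core nodes.
\item[(II)] $\sum_{j\in J_h}w_t(j)\pi_h(j)\le KM_t/k$ for every $h\in H_t$.
\end{itemize}

\begin{lemma}\label{lem:step}
Condition on a history for which (I) and (II) hold at a time $t<L_*$. Then (I) holds at time $t+1$ w.o.p. Moreover, for every $j\ne i$ outside $\bigcup_{h\in H_t}J_h$,
\[
\frac{\E\,w_{t+1}(j)}{M_{t+1}}\lesssim\frac1k+\frac\theta d\cdot\frac{w_t(j)}{M_t}.
\]
\end{lemma}

\begin{proof}
Write $r=r_t$, $w=w_t$, $\mu=M_t\bar q$ and $\nu=\min\{1,\lambda w(i)/s\}$. By (I), \eqref{eq:sched} and \eqref{eq:gamma},
\begin{equation}\label{eq:nu}
\nu\ge(n_tq_*)^{\beta'}\ge n_tq_*\ge K\mu.
\end{equation}
Let $\phi(\pi)$ be the probability that a fresh node with membership $\pi$ is accepted. Put $A=\E\phi$ and $A_1=\E[\phi\,\one\{\text{core}\}]$.

\emph{Lower bound on acceptance.} A core node has a neighbor in $S_t$ with probability at least $1-e^{-\nu/2}\ge\nu/3$. It is adjacent to each $h\in H_t$ with probability at least $\gamma/4$. Thus $A_1\gtrsim\rho\nu\gamma^r$. By \eqref{eq:sched}, \eqref{eq:gamma} and \eqref{eq:nu},
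\begin{equation}\label{eq:A1}
NA_1\gtrsim m\nu\gamma^r\ge K^2n^{\beta'}(n_tq_*)^{\beta'}q_*^{r\beta'}=K^2n_{t+1}^{\beta'}.
\end{equation}

\emph{Upper bound on acceptance.} Let $\chi=\one\{\pi(i)>1/k\}$. It is independent of $\pi'$, and $\E\chi\lesssim\rho$. We may assume $\pi(i)\lesssim1/s$: the complement contributes $n^{-\omega(1)}$, and the bounds below are at least $n^{-r-2}$. Then $\phi\le\Psi\Phi$, where
\[
\Psi=\mu+\ell^c\chi\nu+\lambda\sum_{j\ne i}w(j)\pi'(j),\qquad
\Phi=\prod_{h\in H_t}\Big(2\bar q+\ell^c\chi\gamma+\lambda\sum_{j\in J_h}\pi_h(j)\pi'(j)\Big).
\]
Here $\Psi$ bounds the probability of having a neighbor in $S_t$, and each factor of $\Phi$ bounds the probability of the edge to $h$.

Put $b=\bar q+\chi\gamma$. The sets $J_h$ are disjoint and $\lambda/k\le\bar q$. So \eqref{eq:neg} gives
\[
\E[\Phi\mid\chi]\lesssim b^r,\qquad
\E[\pi'(j)\Phi\mid\chi]\lesssim\frac{b^r}k+\frac{\lambda b^{r-1}}k\sum_{h\in H_t}\pi_h(j)\one\{j\in J_h\}.
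\]
Sum the second bound against $\lambda w(j)$ and use (II). This gives $\E[\Psi\Phi\mid\chi]\lesssim(K\mu+\chi\nu)b^r$. Since $K\mu\le\nu$ and $\bar q\le\gamma$,
\[
A\lesssim A^*\quad\text{and}\quad\E[\Psi\Phi]\lesssim A^*,\qquad\text{where }A^*=K\mu\bar q^r+\rho\nu\gamma^r.
\]
Now let $j$ be as in the statement. Then $\pi'(j)$ occurs in $\Psi\Phi$ only through the term $\lambda w(j)\pi'(j)$. By \eqref{eq:neg} and $\lambda/(ks)=\bar q\theta/d$,
\begin{equation}\label{eq:massj}
\E[\pi(j)\phi]\lesssim\frac{A^*}k+\frac{\lambda w(j)}{ks}(\bar q^r+\rho\gamma^r)\le A^*\Big(\frac1k+\frac\theta d\cdot\frac{w(j)}{M_t}\Big).
\end{equation}

\emph{Truncation to $M_{t+1}$ nodes.} Given which nodes are accepted, their memberships are i.i.d.\ with density $\phi/A$ relative to the prior. Put $N'=\min\{N,M_{t+1}/A\}$. Then $\E|S_{t+1}|\le N'A$, and so $\E w_{t+1}(j)\le N'\E[\pi(j)\phi]$. By \eqref{eq:nu} and \eqref{eq:sched}, $NK\mu\bar q^r\le n_{t+1}$. Also $\rho\nu\gamma^r\lesssim A_1\le A$. Hence $N'A^*\lesssim M_{t+1}$, and \eqref{eq:massj} gives the second claim.

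The same two inequalities give $NA\lesssim n_{t+1}+NA_1$. With \eqref{eq:A1},
\[
M_{t+1}A_1/A\gtrsim K\min\{NA_1,n_{t+1}\}\gtrsim Kn_{t+1}^{\beta'}.
\]
Thus $N'A_1\ge\ell\,n_{t+1}^{\beta'}$ for large $C$. By the Chernoff bound, $|S_{t+1}|\ge N'A/2$ w.o.p. By a second Chernoff bound, $S_{t+1}$ then contains at least $N'A_1/4$ core nodes w.o.p. This proves (I).
\end{proof}

\subsection{Decay of the Other Communities}

Let $\cE_t$ be the event that (I) and (II) hold at all times up to $t$, and let $\cE_{-1}$ be the sure event. Put $u_t(j)=\E[w_t(j)\one_{\cE_{t-1}}]/M_t\le1$. By Lemma~\ref{lem:step} and \eqref{eq:reg},
\[
u_{t+1}(j)\le\ell^c/k+d^{-1/4}u_t(j)\qquad\text{for }j\notin\{i\}\cup\bigcup_{h\in H_t}J_h.
\]
Also $u_0(j)\le1/k$ for $j\notin\{i\}\cup J_{h_0}$.

Suppose that $h\in H_t$ and $j\in J_h$. The recursion applies at each of the preceding $\min\{t,W\}$ steps, and $d^{-W/4}\le1/n\le1/k$. Hence $u_t(j)\lesssim1/k$. By Markov's inequality, the probability that $\cE_{t-1}$ holds while (II) fails at time $t$ is $\tO(1/K)$. Property (I) holds at time $0$ and is propagated by Lemma~\ref{lem:step}. Summing over $t\le L_*$ gives $\PP[\cE_{L_*}]\ge0.99$ for large $C$.

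Let $J$ be the union of the sets $J_h$ over the team. For $j\notin J\cup\{i\}$ the recursion applies at every step, so $u_{L_*}(j)\lesssim1/k$.

\subsection{Election and Output}

Fix a node $v$ of the output layer and condition on $\pi_v$. If $v$ is core, then on $\cE_{L_*}$ its expected number of neighbors in $S_{L_*}$ is at least $\gamma q_*^{-\beta'}/4\ge K/8$. So it has a neighbor there with probability at least $0.9$. If instead $\pi_v(j)\le1/k$ for all $j\in J\cup\{i\}$, that probability is at most
\[
0.01+qM_{L_*}+\lambda\,\E\big[\ip{w_{L_*},\pi_v}\one_{\cE_{L_*-1}}\big]\le0.01+\tO(M_{L_*}\bar q)\le0.01+\tO(1/K)\le0.1.
\]
The $\ell$ runs are conditionally independent. So w.o.p.\ the team elects every node of the first kind and no node of the second kind.

Let $U_i$ be the set of output nodes with $\pi_v(i)>1/k$. A node of $U\setminus U_i$ must have an entry above $1/k$ in each of $13$ disjoint sets of size $\tO(s)$. By repeated use of neutrality and Lemma~\ref{lem:dir}(b), any $13$ given distinct entries all exceed $1/k$ with probability $\tO(\rho^{13})$. So such a node exists with probability at most $\tO(n(s\rho)^{13})\le n^{-2}$. Otherwise $U$ contains all core nodes of the output layer and lies inside $U_i$.

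Put $w=\sum_{v\in U}\pi_v$. By Lemma~\ref{lem:dir}(b) and the Chernoff bound, w.o.p.\ $w(i)\gtrsim m/s=n/k$ and $|U_i|\lesssim m$. Let $w_{-i}$ be $w$ without its $i$-th entry. Bernstein's inequality, applied given $U_i$, yields
\[
\|w_{-i}\|\le\Big\|\sum_{v\in U_i}\pi'_v\Big\|\lesssim\frac m{\sqrt k}+\sqrt m\le\frac ms\big(n^{-1/8}+\theta^{-1/2}\big).
\]
Take $b$ within a factor $1.001$ of $1/w(i)$. Then $x(b\one_U)=\cC(bw)$ is within $0.001+o(1)$ of $\bar e_i$. Also $b\lesssim k/n$ and $b\sqrt{|U|}\lesssim\sqrt{ks/n}$. So $b\one_U$ is good for $i$ if $\Lambda$ is large enough. A union bound over $i$ finishes the proof. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Accuracy of the Empirical Quantities}

Distinct edge indicators are uncorrelated, because $\E[Q_{uv}\mid\pi_u]=\bar q$. So the density of a layer has variance at most $\bar q/\binom N2$. By Chebyshev's inequality and a Chernoff bound for the median, w.o.p.
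\begin{equation}\label{eq:q}
|\tilde q-\bar q|\lesssim\sqrt{\bar q}/n.
\end{equation}
In particular $\tilde q=(1+o(1))\bar q$. Fix a trial value $\lambda'\in[\lambda,1]$, and put $\kappa=\lambda/\lambda'$. From the definition of $\delta'$,
\[
\sqrt{ks/n}\le\delta'\le2\delta,\qquad\frac{\sqrt{p_*ks/n}}{\lambda'}\le\frac{2\delta'}s,\qquad\frac k{n\lambda'}\le\frac{\delta'^2}s.
\]

Let $f$ and $g$ be tame probes that were built without the edges appearing in the statistic under consideration. We can choose $\tau=\tO(\delta')$ so that w.o.p.
\begin{equation}\label{eq:acc}
|Y'_v(f)-\kappa\ip{x(f),\pi_v}|\le\tau/s,\qquad|I'(f,g)-\kappa\ip{x(f),x(g)}|\le\tau.
\end{equation}
Indeed, by Lemma~\ref{lem:read} and \eqref{eq:q}, the first error is $\lesssim(\sqrt{p_*}\|f\|+\|f\|_\infty)/\lambda'$. By Bernstein's inequality, Lemma~\ref{lem:dir}(c) and \eqref{eq:q}, the second error is
\[
\lesssim\big(\sqrt{p_*}\|f\|\|g\|+\|f\|_\infty\|g\|_\infty\big)/\lambda'+\|f\|\|g\|,
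\]
where the last term accounts for the omitted pairs $u=v$.

No probe depends on the edges inside its own layer, on the edges to later layers, or on the edges between the halves. So \eqref{eq:acc} covers every use of $Y'$ and $I'$ with $\lambda'\ge\lambda$. By \eqref{eq:small}, every quantity $\tO(\tau)$ below is $o(1)$ for large $C$.

\subsection{Proof of Lemma~\ref{lem:refine}}

\paragraph{One update:}
Let $f$ be tame with $I'(f,f)\ge1/4$. Put $z=r_\circ x(f)/\|x(f)\|$ and $y=z+\one/k$, so that $\|y\|=1$. Put $Z_v=b\ip{z,\pi_v}$, where
\[
b=\frac{\kappa\|x(f)\|}{\sqrt{I'(f,f)}}=\sqrt\kappa\,(1+O(\tau)).
\]
By \eqref{eq:acc} and the thresholding,
\[
|\hat Y_v|\le2|Z_v|,\qquad|\hat Y_v-Z_v|\le6\tau/s.
\]
Lemma~\ref{lem:dir} gives $|Z_v|\lesssim1/s$ and $\sum_vZ_v^2\lesssim n/(ks)$. Therefore $|g(v)|\lesssim\frac{ks}n|Z_v|$, and so $\|g\|_\infty\lesssim k/n$ and $\|g\|\lesssim\sqrt{ks/n}$. The exponents in these two bounds do not depend on $\Lambda$. We fix $\Lambda$ to dominate them and the corresponding bounds in Appendices~\ref{app:power} and~\ref{app:growth}. Then $g$ is tame.

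Let $g^*$ be defined like $g$, with $Z_v$ in place of $\hat Y_v$. Then
\[
\|g-g^*\|\lesssim\frac{ks}n\Big(\tau\|Z\|+\frac{\tau\sqrt n}{ks}\Big)\lesssim\tau\sqrt{ks/n}.
\]
So $\|x(g)-x(g^*)\|\lesssim\tau$ by Lemma~\ref{lem:dir}(c). By Lemma~\ref{lem:avg} and \eqref{eq:23}, $x(g^*)$ is within $\tO(\sqrt{ks/n})$ of $b^2\cC(z\circ z)+2bz/k$. Since $\cC(y\circ y)=\cC(z\circ z)+2z/k$, we conclude that
\begin{equation}\label{eq:update}
\Big\|x(g)-\kappa\,\cC(y\circ y)-(\sqrt\kappa-\kappa)\frac2kz\Big\|\lesssim\tau.
\end{equation}
We also use two facts about the unit vector $y$:
\begin{equation}\label{eq:y}
\|\cC(y\circ y)\|^2=\sum_jy_j^4-\frac1k\le r_\circ^2,\qquad\|y\circ y-e_i\|\le2(1-y_i^2).
\end{equation}

\paragraph{Good probes pass when $\lambda'=\lambda$:}
Suppose $\|x(f)-\bar e_i\|\le\eta\le0.01$. Then $I'(f,f)\ge1/4$ and $\|y-e_i\|\le2\eta$, so $1-y_i^2\le4\eta^2$. By \eqref{eq:update} and \eqref{eq:y}, the new error is at most $8\eta^2+\tO(\tau)$. After $L$ updates it is $\tO(\tau)$, and so $I'(g,g)\ge r_\circ^2-\tO(\tau)$. We choose $\tau_1=\tO(\tau)$ large enough that this probe passes the test.

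\paragraph{Every probe that passes is accurate:}
Let $\lambda'\ge\lambda$, and suppose that the last update gives $I'(g,g)\ge r_\circ^2-\tau_1$. Then $\kappa\|x(g)\|^2\ge r_\circ^2-\tO(\tau)$. On the other hand, \eqref{eq:update} and \eqref{eq:y} give $\|x(g)\|\le r_\circ+\tO(\tau)$. Hence $1-\kappa\lesssim\tau$.

Now \eqref{eq:update} shows that $x(g)$ is within $\tO(\tau)$ of $\cC(y\circ y)$. So $\sum_jy_j^4\ge1-\tO(\tau)$. Let $i$ maximize $y_i^2$. Then $y_i^2\ge\sum_jy_j^4$, and \eqref{eq:y} gives $\|x(g)-\bar e_i\|\lesssim\tau$.

By \eqref{eq:acc}, two passing probes have $I'=r_\circ^2+o(1)$ if they belong to the same community, and $I'=-1/k+o(1)$ otherwise. The greedy step thus picks one probe from each community that is represented. All communities are represented at $\lambda'=\lambda$, so the procedure stops at that value or earlier. \qed

\subsection{Reconstruction of $\Pi$ and $P$}

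Rounding $p$ and $q$ to the grid changes the law of $(\Pi,G)$ by $O(n^{-2})$ in total variation. By \eqref{eq:small}, it changes $\lambda$ and $\bar q$ by factors $1+O(n^{-3})$. This is absorbed by the slack in $C_0$ and by the error bounds. So we may assume that $p$ and $q$ lie on the grid. Lemmas~\ref{lem:power}--\ref{lem:refine} then apply in both halves with probability $1-O(1/n)$, and \eqref{eq:acc} shows that the matching is correct.

The vector $\pi_v$ is independent of the opposite half. By \eqref{eq:acc} and Lemma~\ref{lem:dir}(a),
\[
|1/k+Y'_v(g_i)-\pi_v(i)|\le\tau/s+|\ip{\kappa x(g_i)-\bar e_i,\pi_v}|\le\tau_2/s
\]
for a suitable $\tau_2=\tO(\delta')$. If the entry is kept, then $\pi_v(i)>\tau_2/s$. If it is set to zero, then $\pi_v(i)\le3\tau_2/s$. In both cases,
\begin{equation}\label{eq:entry}
|\hat\Pi(i,v)-\Pi(i,v)|\le\min\{\Pi(i,v),\,3\tau_2/s\}.
\end{equation}
This is the entrywise bound. By Lemma~\ref{lem:dir}(b) and the Chernoff bound, each row of $\Pi$ has $\tO(m)$ entries above $n^{-2}$. So \eqref{eq:entry} gives
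\[
\|\hat\Pi^i-\Pi^i\|_1\lesssim m\delta/s+1/n\lesssim n\delta/k.
\]
Finally, $|\hat\lambda-\lambda|\lesssim\lambda\delta$ and $|\tilde q-\bar q|\lesssim\sqrt{\bar q}/n\le\lambda\delta$, which gives the bound on $\hat P$. The relative errors tend to zero by \eqref{eq:small}. \qed

\section{Proof of Theorem~\ref{thm:low}}\label{app:low}

Here $A$ and $B$ denote sets of potential edges, which are ordered pairs in the directed model. Write $G^A=\prod_{e\in A}G_e$ and $Q^A=\prod_{e\in A}Q_e$. Let $V(A)$ be the set of endpoints, and put $\nu(A)=|V(A)\setminus\{1,2\}|$. Let $\eta=\theta/d^\beta$. We may assume that the claimed bound is at most one; in particular $\eta\le1$.

\subsection{The Dual Certificate}

Define
\[
\psi_B=\prod_{e\in B}\frac{G_e-Q_e}{1-Q_e},\qquad F(A)=\frac{\E[XQ^A]}{\E Q^A},\qquad u_A=\sum_{B\subseteq A}(-1)^{|A\setminus B|}F(B).
\]
Conditioning on $\Pi$ shows that the $\psi_B$ are orthogonal, and that
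\[
\E\psi_B^2\le(1-p)^{-|B|}\E Q^B,\qquad\E[\psi_BG^A]=\one\{B\subseteq A\}\,\E Q^A.
\]
Since $\sum_{B\subseteq A}u_B=F(A)$, the variable $\sum_{|B|\le D}u_B\psi_B$ has the same inner product as $X$ with every $G^A$, $|A|\le D$. By Cauchy--Schwarz and $\E X^2=(k-1)/(ks)^2\ge1/(2ks^2)$,
\begin{equation}\label{eq:dual}
\Corr_D^2\le2ks^2\sum_{|A|\le D}(1-p)^{-|A|}\,u_A^2\,\E Q^A.
\end{equation}

If $A$ does not connect nodes $1$ and $2$, then $F(A)=0$. This follows from the independence of distinct components and the symmetry among communities. Otherwise $F(A)$ depends only on the component containing these nodes. It follows that \emph{$u_A=0$ unless $A$ is connected and $1,2\in V(A)$}. For such $A$ we have $\nu(A)\le|A|-1$.

Introduce a variable $t_e$ for each potential edge, and let $W=\exp(\sum_et_eQ_e)$. For a function $\phi$ of $\Pi$, let $c_A(\phi)$ be the coefficient of $t^A=\prod_{e\in A}t_e$ in the Taylor series of $\E[\phi W]/\E W$. This is the joint cumulant of $\phi$ and the $Q_e$, $e\in A$. The series $\E[XW]$ and $\sum_Bu_Bt^B\E[Q^BW]$ have the same multilinear coefficients. Dividing both by $\E W$ gives
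\begin{equation}\label{eq:rec}
u_A\,\E Q^A=c_A(X)-\sum_{B\subsetneq A}u_B\,c_{A\setminus B}(Q^B).
\end{equation}

\subsection{Cumulant Bounds}

\begin{lemma}\label{lem:cum}
Let $\phi$ be a monomial of degree $g$ in the variables $\pi_u(j)$, $u\in U$. Let $\rho_1=\min\{1,\rho\}$. If $|A|\le D$ and $g+2|A|\le4D$, then
\[
|c_A(\phi)|\le\E[\phi]\,(48D^3\gamma)^{|A|}\rho_1^{|V(A)\setminus U|}.
\]
\end{lemma}

\begin{proof}
By continuity of the moments we may assume $\alpha_0>0$. Write $\E_b$ for expectation under $\Dir(b)$, and $|b|=\sum_lb_l$. For a smooth function $H$, integration by parts in the direction $e_j-e_l$ gives
\[
\E_{b+e_j}H-\E_{b+e_l}H=\frac1{|b|+1}\,\E_{b+e_j+e_l}(\partial_j-\partial_l)H.
\]
Since $\E_b=\sum_l\frac{b_l}{|b|}\E_{b+e_l}$, we obtain
\begin{equation}\label{eq:stein}
\E_{b+e_j}H-\E_bH=\frac1{|b|+1}\sum_l\frac{b_l}{|b|}\,\E_{b+e_j+e_l}(\partial_j-\partial_l)H.
\end{equation}

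For a monomial $\omega$, put $K[\omega]=\E[\omega W]/(\E\omega\,\E W)$. Reweighting the prior by $\omega$ leaves the nodes independent and Dirichlet. Under this law let $b$ be the parameter of $\pi_u$, and let $\mu_v(j)$ be the mean of $\pi_v(j)$. Apply \eqref{eq:stein} to $W$ as a function of $\pi_u$. With $\omega_l=\omega\,\pi_u(j)\pi_u(l)$, this gives
\[
K[\omega\,\pi_u(j)]-K[\omega]=\frac\lambda{|b|+1}\sum_l\frac{b_l}{|b|}\sum_{e}t_e\Big(\mu_v(j)K[\omega_l\,\pi_v(j)]-\mu_v(l)K[\omega_l\,\pi_v(l)]\Big).
\]
Here $e$ ranges over the potential edges at $u$, and $v$ is the other endpoint of $e$. We have $|b|+1\ge s$. If $v$ does not occur in $\omega$, then $\mu_v(\cdot)=1/k\le1.5\rho_1/s$. If it does occur, then $\mu_v(\cdot)\le(1+\deg\omega)/s$.

Build $\phi$ from $1$ one factor at a time, and add the $g$ resulting identities. This yields
\[
K[\phi]=1+\sum_et_e\sum_{\phi'}a_{e,\phi'}K[\phi'].
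\]
Each $e$ has an endpoint in $U$; call its other endpoint $v$. Each $\phi'$ is a monomial of degree at most $g+2$ on $U\cup\{v\}$. Moreover $\sum_{\phi'}|a_{e,\phi'}|\le3g^2\gamma$, with an extra factor $\rho_1$ if $v\notin U$.

Now take the coefficient of $t^A$ and use induction on $|A|$. The case $A=\emptyset$ is trivial. Otherwise there are at most $D$ choices of $e\in A$, and $3g^2\le48D^2$. Finally, the set $V(A)\setminus U$ is the disjoint union of $\{v\}\setminus U$ and $V(A\setminus e)\setminus(U\cup\{v\})$, so the powers of $\rho_1$ add up as claimed.
\end{proof}

Both $X+1/k$ and $Q^B$ are nonnegative combinations of monomials, so the lemma applies to them. Put $\Omega(A)=\frac1k(48D^3\gamma)^{|A|}\rho_1^{\nu(A)}$. For $1\le|A|\le D$, and for $B\subsetneq A$ with $1,2\in V(B)$, we get
\[
|c_A(X)|\le\Omega(A),\qquad|c_{A\setminus B}(Q^B)|\le\E Q^B\cdot\Omega(A)/\Omega(B).
\]
By \eqref{eq:rec}, the numbers $a_A=|u_A|\,\E Q^A/\Omega(A)$ satisfy $a_A\le1+\sum_{\emptyset\ne B\subsetneq A}a_B$. With equality, this recursion counts the ordered partitions of $A$. Hence $a_A\le|A|^{|A|}$, and
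\begin{equation}\label{eq:u}
|u_A|\,\E Q^A\le\frac1k(48D^4\gamma)^{|A|}\rho^{\nu(A)}.
\end{equation}

\subsection{Summing over Subgraphs}

\begin{lemma}\label{lem:prob}
If $1,2\in V(A)$, then $\E Q^A\ge\bar q^{|A|}$ and $\E Q^A\ge\frac{s^2}k\rho^{\nu(A)}\gamma^{|A|}$.
\end{lemma}

\begin{proof}
Write $Q_{uv}=\bar q+\frac\lambda k\sum_\chi\ip{\chi,\pi_u}\ip{\bar\chi,\pi_v}$, where $\chi$ ranges over the nontrivial characters of $\mathbb Z_k$. A product of characters sums to $0$ or $k$. So by \eqref{eq:mom}, every term in the expansion of $\E Q^A$ is nonnegative. One of these terms is $\bar q^{|A|}$.

For the second bound, $Q^A\ge\lambda^{|A|}\sum_j\prod_{u\in V(A)}\pi_u(j)^{\deg_Au}$. Also
\[
\E\pi(j)^t=\frac1k\prod_{l=1}^{t-1}\frac{a+l}{\alpha_0+l}\ge\rho s^{-t}\qquad(t\ge1).
\]
Hence $\E Q^A\ge k\rho^{\nu(A)+2}\gamma^{|A|}$, and $k\rho^2=s^2/k$.
\end{proof}

Let $u_A\ne0$, and write $j=|A|$ and $\nu=\nu(A)\le j-1$. We claim that
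\[
\Theta(A):=\frac{s^2}k\cdot\frac{n^\nu\rho^{2\nu}\gamma^{2j}}{\E Q^A}\le\eta^j.
\]

\paragraph{Case $m^2\ge n$:}
Here $n\rho^2\ge1$ and $n\rho^2\gamma^2/\bar q=\eta^2$. The first bound of Lemma~\ref{lem:prob} gives
\[
\Theta(A)\le\frac{s^2}k(n\rho^2)^{j-1}(\gamma^2/\bar q)^j=\frac kn\eta^{2j}\le\eta^j.
\]

\paragraph{Case $m^2<n$:}
Here $m=n^\beta$, $\gamma=\eta\bar q^\beta$ and $s^2/k\le m^2/n<1$. Put $z=n^\nu\bar q^j$, so that $m^\nu\gamma^j=\eta^jz^\beta$. If $z\ge1$, the first bound of Lemma~\ref{lem:prob} gives $\Theta(A)\le\eta^{2j}z^{2\beta-1}\le\eta^j$. If $z<1$, the second bound gives $\Theta(A)\le m^\nu\gamma^j\le\eta^j$.

\medskip
This proves the claim. For given $j$ and $\nu$ there are at most $n^\nu(2D)^{2j}$ sets $A$. For given $j$ there are $j\le2^{j-1}$ values of $\nu$. By \eqref{eq:dual} and \eqref{eq:u},
\[
\Corr_D^2\le\sum_{j\ge1}\Big(\frac{2\,(2D)^2(48D^4)^2\eta}{1-p}\Big)^j\le\sum_{j\ge1}\Big(\frac{2\cdot10^4D^{10}\eta}{1-p}\Big)^j.
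\]
The ratio is at most $1/2$, so the sum is at most twice its first term. \qed

\section{Concentration Bounds}\label{app:conc}

Condition A1 is assumed in this appendix.

\subsection{Standard Results}

We use two results from~\cite{Tropp}. \emph{Bernstein's inequality:} if $\xi_v\in\mathbb R^k$ are independent and centered, with $\|\xi_v\|\le M$ and $\sum_v\E\|\xi_v\|^2\le V$, then
\[
\PP\Big[\Big\|\sum_v\xi_v\Big\|\ge t\Big]\le(k+1)\exp\Big(-\frac{t^2}{2V+2Mt/3}\Big).
\]
So the norm of the sum is $\tO(\sqrt V+M)$ w.o.p. By truncation, this conclusion also holds if $\|\xi_v\|\le M$ only w.o.p., provided that $\|\xi_v\|\le n^{O(1)}$ always and $M\ge n^{-O(1)}$.

\emph{Matrix Chernoff bound:} let $S$ be a sum of independent positive semidefinite $k\times k$ matrices of norm at most one. Then $\PP[\|S\|\ge2\|\E S\|]\le k(e/4)^{\|\E S\|}$.

\subsection{Properties of the Dirichlet Distribution}

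\begin{lemma}\label{lem:dir}
\begin{enumerate}
\item[(a)] For fixed $x\perp\one$, w.o.p.\ $|\ip{x,\pi}|\lesssim\|x\|_\infty/s+\|x\|/\sqrt{ks}\lesssim\|x\|/s$. In particular, w.o.p.\ $\|\bar\pi\|^2\le\|\pi\|_\infty\lesssim1/s$.
\item[(b)] $\PP[\pi(i)\ge1/(2s)]\ge\rho/96$ and $\PP[\pi(i)>n^{-2}]\lesssim\rho$.
\item[(c)] W.o.p.\ the following hold: $Q_{uv}\lesssim p_*$ for all $u\ne v$; $\sum_{u\in A}Q_{uv}\le d$ for every layer $A$ and every $v\notin A$; and $\|\cC\Pi\|^2\le2n/(ks)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $b=\|x\|_\infty/s+\|x\|/\sqrt{ks}$. In \eqref{eq:mom} the weight of $\sigma$ is at most $\prod_Os^{1-|O|}$. A fixed point contributes zero. A longer cycle contributes at most $s^{1-|O|}k^{-1}\|x\|^2\|x\|_\infty^{|O|-2}\le b^{|O|}$. Hence $\E\ip{x,\pi}^t\le t!\,b^t$, and we apply Markov's inequality with $t=2\ell$. For the last assertion take $x=\bar e_j$.

(b) We have $\E\pi(i)=1/k$, $\E\pi(i)^2\ge1/(ks)$ and $\E\pi(i)^4\le24/(ks^3)$. So $\E[\pi(i)^2\one\{\pi(i)\ge1/(2s)\}]\ge1/(2ks)$, and Cauchy--Schwarz gives the first bound. For the second bound take $t=n^2$ in
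\[
\E[1-(1-\pi(i))^t]=1-\Big(1-\frac1k\Big)\prod_{l=1}^{t-1}\Big(1-\frac a{\alpha_0+l}\Big)\le\rho(1+\log t).
\]

(c) By (a) with $x=\bar\pi_u$, we have $\ip{\pi_u,\pi_v}-1/k\lesssim1/s^2+1/(s\sqrt k)\lesssim1/s^2+1/k$. This gives the first claim. By the Chernoff bound, $\sum_{u\in A}\pi_u(j)\le n/k$ for all $j$, which gives the second. The third follows from \eqref{eq:23} and the matrix Chernoff bound, because $n/(ks)\ge\theta\ge\ell$.
\end{proof}

\subsection{Concentration of Readings and Profiles}

\begin{lemma}\label{lem:read}
If a probe $f$ on a layer was built without the edges at $v$, then w.o.p.
\[
\lambda\,|Y_v(f)-\ip{x(f),\pi_v}|\lesssim\min\big\{\sqrt d\,\|f\|_\infty,\ \sqrt{p_*}\,\|f\|+\|f\|_\infty\big\}.
\]
\end{lemma}

\begin{proof}
Given $\Pi$ and $f$, the left side is the absolute value of a sum of independent centered terms. They are bounded by $\|f\|_\infty$, and their total variance is at most $\sum_uf(u)^2Q_{uv}$. Apply Bernstein's inequality, Lemma~\ref{lem:dir}(c) and $d\ge1$.
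\end{proof}

\begin{lemma}\label{lem:avg}
Let $g$ be a probe on a fresh layer such that, given the past, the pairs $(\pi_v,g(v))$ are i.i.d.\ and $|g(v)|\le n^{O(1)}$. Let $B\ge n^{-O(1)}$ satisfy $N\E g(v)^2\le B^2$, and suppose that $|g(v)|\le B$ w.o.p. Then w.o.p.
\[
\|g\|\lesssim B,\qquad\|x(g)-\E x(g)\|\lesssim B/\sqrt s,\qquad\|x(g)-\E x(g)\|_\infty\lesssim B/s.
\]
\end{lemma}

\begin{proof}
Apply Bernstein's inequality to $g(v)^2$, to $g(v)\bar\pi_v$, and to each coordinate of $g(v)\bar\pi_v$. By Lemma~\ref{lem:dir}(a), w.o.p.\ $\|\bar\pi_v\|\lesssim1/\sqrt s$ and $\|\bar\pi_v\|_\infty\lesssim1/s$. So the three total variances are $\tO(B^4)$, $\tO(B^2/s)$ and $\tO(B^2/s^2)$. The summands are bounded w.o.p.\ by the square roots of these quantities.
\end{proof}

\end{document}
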